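# Average Consensus with Least-Squares Predictors of Arbitrary Length: Stability Thresholds and Optimal Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aysal, Oreshkin, and Coates accelerated average consensus by mixing each update with a least-squares prediction formed from $M$ local samples. Their convergence theorem covers a range of the mixing parameter that vanishes with the spectral gap, and the optimal parameter was later found for $M=3$. We treat every length $M\ge3$ and every prediction horizon $k\ge1$. For symmetric weight matrices we find the exact range of positive parameters for which the algorithm is stable. For $k=1$ it is $\alpha<M/(2M-4)$, whatever the network. We also find the optimal parameter and rate when the second largest eigenvalue is positive and the smallest is at least $-1/3$ times it. For jointly connected, directed or time-varying doubly stochastic matrices with a given positive lower bound on the self-weights, we find the sharp worst-case threshold. Finally, when the eigenvalues lie in a cusp at $1$, a suitably long predictor attains the optimal order of worst-case asymptotic convergence time. On a directed ring of $N$ nodes with specified weights, a predictor of fixed length has asymptotic convergence time $O(N)$, whereas every predictor with $M\le3$, including the heavy-ball method, needs $\Omega(N^2)$.

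**Index Terms**—Average consensus, directed networks, linear prediction, stability.

## I. INTRODUCTION

Average consensus lets the nodes of a network compute the mean of their measurements by repeated exchanges with their neighbors. The basic linear iteration needs no routing, but its convergence time is inversely proportional to the spectral gap of the weight matrix [2]. In large sparse networks this gap is often small.

Aysal, Oreshkin, and Coates [1] proposed a local remedy. Each node fits a line to its $M$ latest values, extrapolates it $k$ steps ahead, and gives the prediction a weight $\alpha$ in its update. Their main theorem proves convergence for a fixed symmetric weight matrix when $\alpha$ is below a bound of the order of the spectral gap. They observed that the useful values of $\alpha$ generally exceed this bound, and they left the choice of $\alpha$ for general $M$ open. This paper determines the stable range and, under a condition on the smallest eigenvalue, the optimal choice. It then extends the analysis to matrices that are neither symmetric nor fixed.

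### A. Related Work

The optimal $\alpha$ for $M=2$, $k=1$ is given in [1]. Oreshkin, Coates, and Rabbat [3] found it for $M=3$ when the second largest eigenvalue dominates, and proved that the convergence time falls to the order of its square root. That case is a second-order, or heavy-ball, iteration [4], [5].

For freely chosen memory coefficients, Yi, Chai, and Zhang [6] expressed convergence through the roots of a family of polynomials. They solved the resulting optimization for lengths up to $M=4$ in our notation. Sarlette [7] proved that longer memory cannot improve on heavy ball in the worst case over a real interval of eigenvalues; see also [6]. Our results for symmetric matrices are consistent with that bound, and our gain in speed over short memory occurs on directed networks. A different protocol, with one remote memory term, is studied in [8]. We know of no previous explicit stable range or optimal parameter for the predictors of [1] at general $M$.

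For nonsymmetric matrices, the analysis of multistep iterations through mappings of a disk goes back to Niethammer and Varga [9]. The work closest to our Theorem 4 is that of Cowal, Marshall, and Pollock [10]. They obtain square-root acceleration of the power method on cusped regions such as hypocycloids, with the same dependence of the rate on the memory length. They also show that a smooth boundary prevents it. Theorem 4 concerns the least-squares predictor, allows eigenvalues anywhere in the unit disk away from $1$, and has a matching lower bound in the width of the cusp.

Our proofs use three classical tools: Rogosinski's typically real functions [11], the circle criterion [12], and the Bernstein–Walsh inequality. Nonnegative sine polynomials play a related role in delayed feedback control [13].

### B. Summary of Contributions

The four main results concern the least-squares predictor with $M\ge3$ and $k\ge1$.

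1. For symmetric matrices, Theorem 1 gives a necessary and sufficient condition on $\alpha>0$ for stability. It does not involve the spectral gap.
2. For jointly connected directed or time-varying networks with bounded-below self-weights, Theorem 2 gives the sharp worst-case threshold.
3. For symmetric matrices with $\lambda_{(2)}>0$ and $\lambda_{(N)}\ge-\lambda_{(2)}/3$, Theorem 3 gives the optimal $\alpha$ and its rate. It implies that $M=3$ is faster than every longer predictor, as the simulations of [1] suggested.
4. For eigenvalues in a cusp, Theorem 4 gives the optimal order of worst-case asymptotic convergence time. Here long predictors can beat all predictors with $M\le3$ by an unbounded factor.

The common ingredient is a trigonometric inequality for the least-squares weights, proved in Appendix A.

### C. Paper Organization

Section II defines the algorithm. Section III treats convergence, and Section IV treats speed. Section V evaluates the results on examples, and Section VI lists what remains open. The longer proofs are in the appendices.

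## II. PROBLEM FORMULATION

There are $N\ge2$ nodes. Let $\mathbf J=\mathbf 1\mathbf 1^T/N$. A fixed weight matrix is a real matrix satisfying

$$\mathbf W\mathbf 1=\mathbf 1,\qquad \mathbf 1^T\mathbf W=\mathbf 1^T,\qquad \mathbf W-\mathbf J\ \text{has spectral radius}<1. \tag{1}$$

Its eigenvalues on $\mathbf 1^\perp$ are called *nonconsensus* eigenvalues. If $\mathbf W$ is symmetric, we order them as $\lambda_{(2)}\ge\dots\ge\lambda_{(N)}$. All norms are Euclidean.

Put $n=M-1$ and index the predictor weights by lag, so that $p_\ell$ is the weight $\theta_{M-\ell}$ of [1]. The algorithm is

$$\mathbf x(t)=c\,\mathbf W\mathbf x(t-1)+\alpha\sum_{\ell=1}^np_\ell\,\mathbf x(t-\ell),\qquad c\triangleq1-\alpha+\alpha p_0, \tag{2}$$

where $\sum_{\ell=0}^np_\ell=1$. Unless stated otherwise, $M\ge3$, $k\ge1$, and the weights are the least-squares weights [1, eq. (60)]:

$$p_\ell=\frac1{n+1}+\frac{3(2k+n)(n-2\ell)}{n(n+1)(n+2)},\qquad 0\le\ell\le n. \tag{3}$$

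The *standard initialization* sets $\mathbf x(t)=\mathbf x(0)$ for $t<0$. It keeps $\mathbf J\mathbf x(t)$ constant. Under this initialization, the convergence rate and the asymptotic convergence time are

$$\rho(\alpha)\triangleq\sup_{\mathbf x(0)}\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf J\mathbf x(0)\|^{1/t},\qquad \tau\triangleq\frac1{\log(1/\rho)}, \tag{4}$$

with $\tau=\infty$ if $\rho\ge1$.

We call the algorithm *stable* if $\mathbf x(t)$ converges to a multiple of $\mathbf 1$ for all values of $\mathbf x(0),\dots,\mathbf x(1-n)$. A stable algorithm reaches the average from the standard initialization, and an error in a stored value has a bounded effect.

For $\alpha>0$, the results are simplest in terms of the decreasing function

$$s\triangleq\frac c\alpha=\frac1\alpha-1+p_0. \tag{5}$$

## III. CONVERGENCE FOR AN ARBITRARY PREDICTOR LENGTH

### A. Modal Description of the Algorithm

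Define

$$P(w)\triangleq\sum_{\ell=0}^np_\ell w^\ell,\qquad H\triangleq1-P,\qquad F_\lambda(w)\triangleq c(1-\lambda w)+\alpha H(w). \tag{6}$$

Then $F_\lambda(0)=1$. In an eigendirection with eigenvalue $\lambda$, recursion (2) reads $F_\lambda\xi=0$, with $w$ acting as the unit delay. The following root criterion is standard (compare [6]), but we must check that the initialization hides no root.

*Lemma 1:* Let $\mathbf W$ satisfy (1), let $\alpha$ be real, and let the weights be any real numbers with sum one.

(a) The standard initialization leads to the average for every $\mathbf x(0)$ if and only if no $F_\lambda$, with $\lambda$ a nonconsensus eigenvalue, vanishes in $|w|\le1$.

(b) If $c\neq0$, then $\rho(\alpha)$ is the largest value of $1/|w|$ over the zeros of these polynomials (zero if there are none). If $c=0$, then $\rho(\alpha)=1$.

(c) The algorithm is stable if and only if the condition in (a) holds and the only zero of $F_1$ in $|w|\le1$ is a simple zero at $1$.

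*Proof:* The nonzero eigenvalues of the block companion matrix of (2) are the reciprocals of the zeros of the $F_\lambda$. Splitting the state along $\mathbf 1$ and $\mathbf 1^\perp$ gives (c), sufficiency in (a), and the upper bound in (b). The scalar solution with $\xi(t)=1$ for $t\le0$ satisfies

$$\sum_{t\ge0}\xi(t)w^t=\frac{F_1(w)}{(1-w)F_\lambda(w)}. \tag{7}$$

Since $F_\lambda-F_1=c(1-\lambda)w$, every zero of $F_\lambda$ is a pole of (7) when $c(1-\lambda)\ne0$. This gives the converses for $c\neq0$. If $c=0$, then $F_\lambda(1)=0$ and $\mathbf x(t)$ is constant. ■

Appendix A shows that

$$H(1+u)=\sum_{j=1}^nh_ju^j,\qquad h_j=\binom nj\frac{2\,[3kj+n(j-1)]}{n(j+1)(j+2)}>0. \tag{8}$$

In particular, $H'(1)=k$. Two further constants are needed:

$$\eta\triangleq-H(-1)=\begin{cases}\dfrac1M-1,&M\text{ odd},\\[2mm] \dfrac{6k-(M-1)(M-2)}{M^2-1},&M\text{ even},\end{cases}\qquad \sigma\triangleq-\sum_\ell\ell^2p_\ell=kn+\frac{n(n-1)}6. \tag{9}$$

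Note that $\eta<2k/5$ and $\sigma>k$.

### B. Fixed Symmetric Weight Matrices

*Theorem 1:* Let $\mathbf W$ be symmetric and satisfy (1), and let $\alpha>0$.

(a) The algorithm is stable if and only if

$$s>\max\left\{k,\ \frac{\eta}{1+\lambda_{(N)}}\right\}. \tag{10}$$

If $k=1$, or $M$ is odd, or $\lambda_{(N)}\ge-3/5$, this condition is

$$\alpha<\frac{M(M+1)}{(M-2)\,[k(M+3)+M-1]}. \tag{11}$$

For $k=1$ the right-hand side equals $M/(2M-4)$.

(b) If the algorithm reaches the average from every standard initialization, then

$$s>\max\left\{\frac{k}{1+\frac12(M-3)(1-\lambda_{(2)})},\ \frac{\eta}{1+\lambda_{(N)}}\right\}. \tag{12}$$

*Proof:* See Appendix B. ■

For fixed $M$ and $k$, the range in [1, Theorem 1] has length $O(1-\lambda_{(2)})$, whereas (10) does not depend on $\lambda_{(2)}$. When the gap is large, the range in [1] can extend beyond (10). Those extra values converge from the exact standard initialization but are unstable. By part (b), giving up stability relaxes the bound on $s$ by at most a factor $1+O(1-\lambda_{(2)})$.

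The theorem of [1] allows any weights with sum one. Our argument gives a gap-independent sufficient condition in that generality too.

*Proposition 1:* Let $\mathbf W$ be symmetric and satisfy (1). Let the weights be any real numbers with sum one, and put

$$S\triangleq\max_{0\le\omega\le\pi}\Big[-\sum_{\ell\ge2}p_\ell\frac{\sin(\ell-1)\omega}{\sin\omega}\Big].$$

If $\alpha>0$, $\alpha S<1$, $c>0$, and $c(1+\lambda_{(N)})+\alpha H(-1)>0$, then the algorithm is stable.

*Proof:* See Appendix B. ■

### C. Directed and Time-Varying Weight Matrices

Now let (2) use a matrix $\mathbf W(t)$ at time $t$. Fix $a\in(0,1)$ and put $b=1-a$. Let $\mathcal W_a$ consist of the real matrices with unit row and column sums and $\|\mathbf W-a\mathbf I\|\le b$. It contains every doubly stochastic matrix whose diagonal entries are at least $a$.

A sequence is *jointly connected* if there are $B\ge1$ and $\epsilon_0>0$ such that

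$$\sum_{j=t+1}^{t+B}\|(\mathbf I-\mathbf W(j))\mathbf y\|^2\ge\epsilon_0\|\mathbf y\|^2\qquad\text{for all }t\ge0,\ \mathbf y\perp\mathbf 1. \tag{13}$$

Define

$$s_a\triangleq\frac{2ak+b\sigma+\sqrt{(2ak+b\sigma)^2-4ak^2}}{2a}. \tag{14}$$

*Theorem 2:* Let $\alpha>0$.

(a) If $s>s_a$, the algorithm is stable for every $N$ and every jointly connected sequence in $\mathcal W_a$.

(b) If $s<s_a$, there are $N$ and a standard initialization from which the algorithm fails to reach consensus. This happens both for some fixed doubly stochastic matrix and for some sequence of symmetric doubly stochastic matrices. In both cases the diagonal entries are at least $a$ and $\sup_t\|\mathbf W(t)-\mathbf J\|<1$.

*Proof:* See Appendix C. ■

Thus fixed directed networks and switching undirected networks have the same worst-case threshold, $\alpha=1/(s_a+1-p_0)$.

## IV. ACCELERATION FOR AN ARBITRARY PREDICTOR LENGTH

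### A. Optimization of the Mixing Parameter

For $r\ge1$ define

$$\Gamma(r)\triangleq rH'(r)-H(r),\qquad \nu(r)\triangleq r-\frac{H(r)}{H'(r)},\qquad \beta(r)\triangleq\frac{H(r)-H(-r)}{rH'(r)}. \tag{15}$$

By (8), $\Gamma$ increases from $\Gamma(1)=k$. Also, $\nu'=HH''/H'^2>0$ for $r>1$, and $\nu(r)\sim(1-1/n)r$ at infinity. So $\nu$ increases from $1$ to $\infty$.

*Theorem 3:* Let $\mathbf W$ be symmetric and satisfy (1), with $\lambda_{(2)}>0$. Define $r_*>1$ and $\alpha^*$ by

$$\nu(r_*)=\frac1{\lambda_{(2)}},\qquad \alpha^*=\frac1{\Gamma(r_*)+1-p_0}. \tag{16}$$

Then $\rho(\alpha)\ge1/r_*$ for every real $\alpha$. Equality holds if and only if $\alpha=\alpha^*$ and

$$\lambda_{(N)}\ge-\big(1-\beta(r_*)\big)\lambda_{(2)}, \tag{17}$$

and the algorithm is then stable. Condition (17) holds whenever $\lambda_{(N)}\ge-\lambda_{(2)}/3$. For $M=3$ it holds whenever $\lambda_{(N)}\ge-\lambda_{(2)}$.

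*Proof:* See Appendix D. ■

The optimum is therefore found by solving one monotone scalar equation, and it uses no eigenvalue other than $\lambda_{(2)}$. The case $M=3$ recovers the result of [3] for least-squares weights. Replacing $\mathbf W$ by $(\mathbf I+\mathbf W)/2$, a local operation, ensures both $\lambda_{(2)}>0$ and (17).

### B. Convergence Rate Analysis

*Proposition 2:* For fixed $\lambda_{(2)}\in(0,1)$, the number $1/r_*$ is strictly increasing in $M\ge3$ and strictly decreasing in $k\ge1$. For fixed $M$ and $k$, as $\lambda_{(2)}\to1$,

$$\frac1{r_*}=1-\sqrt{\frac{12k\,(1-\lambda_{(2)})}{(M-2)(M-1+6k)}}+O(1-\lambda_{(2)}). \tag{18}$$

*Proof:* Let $m(u)$ be the mean of $j$ under the weights $h_ju^j$. Then $\nu(1+u)=1+u-u/m(u)$.

Replacing $n$ by $n+1$ adds a term at $j=n+1$. It multiplies the other $h_j$ by a constant times

$$\frac1{n+1-j}\left(1+\frac{j-1}{3kj+n(j-1)}\right),$$

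which increases with $j$. Hence $m$ and $\nu$ increase, and $r_*$ decreases. Replacing $k$ by $k'>k$ multiplies $h_j$ by $(3k'+n-n/j)/(3k+n-n/j)$. This strictly decreases with $j$ and has the opposite effect.

Finally, $\nu(1+u)=1+h_2u^2/k+O(u^3)$ with $h_2=(n-1)(n+6k)/12$, which gives (18). ■

Consequently, if $\lambda_{(2)}>0$ and $\lambda_{(N)}\ge-\lambda_{(2)}$, the optimally mixed predictor with $M=3$ is strictly faster than every longer one with the same $k$. For $M=3$, the coefficient of $\sqrt{1-\lambda_{(2)}}$ varies only between $\sqrt{3/2}$ and $\sqrt2$ as $k$ varies. Both facts agree with the trends reported in [1, Fig. 3].

### C. Directed Networks: Choice of the Predictor Length

Nonreal eigenvalues change the comparison between short and long predictors. The next bound follows from the classical fact that a second-order iteration is stable only on an ellipse.

*Proposition 3:* Let $\mathbf W$ satisfy (1) and have nonconsensus eigenvalues $\lambda,\lambda'$ with $y\triangleq|\operatorname{Im}\lambda|>d\triangleq|1-\lambda'|$. For $M\le3$, any weights with sum one, and any real $\alpha$, we have $\rho(\alpha)\ge1-2d/(y-d)$.

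*Proof:* We may assume $\rho<1$, so that $c\ne0$. Put $g=-\alpha p_2$, with $g=0$ if $M=2$. The mode $\lambda$ has characteristic polynomial $z^2-(1+g-c(1-\lambda))z+g$, with both roots in the unit disk. Its larger root $z$ is nonzero and satisfies $|g|\le|z|<1$. Hence

$$|c|y=|\operatorname{Im}(z+g/z)|\le\big||z|-g/|z|\big|\le1-g.$$

For the roots $z_1,z_2$ of the mode $\lambda'$, the numbers $1-z_1$ and $1-z_2$ have product $c(1-\lambda')$ and sum $1-g+c(1-\lambda')$. One of them has modulus at least $|c|(y-d)/2$. The other then has modulus at most $2d/(y-d)$. ■

For $0<\delta\le1/4$ and $2\le K\le\delta^{-1/2}$, define

$$\mathcal S\triangleq\big\{\lambda:\ |\lambda|\le1,\ \ |1-\lambda|\ge\delta,\ \ |\operatorname{Im}\lambda|\le K|1-\lambda|^{3/2}\big\}. \tag{19}$$

The last constraint matters only within distance $K^{-2}$ of $1$. Let $\mathcal C(\delta,K)$ be the class of matrices, of any size, that satisfy (1) and have all nonconsensus eigenvalues in $\mathcal S$. They need not be diagonalizable or nonnegative.

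*Theorem 4:* There is an absolute constant $C$ with the following property.

(a) Choose

$$n=\lceil CK^2\rceil,\quad k=n+3,\quad r=1+\tfrac1{21}\min\big\{\sqrt{\delta/n},\,1/n\big\},\quad s=\Gamma(r). \tag{20}$$

For every $\mathbf W\in\mathcal C(\delta,K)$, the algorithm is stable and $\rho\le1/r$. Hence $\tau=O(K/\sqrt\delta)$, with an absolute implied constant.

(b) For any length, any weights with sum one, and any real $\alpha$, the supremum of $\tau$ over $\mathcal C(\delta,K)$ is at least $K/(2\sqrt\delta)$.

*Proof:* See Appendix E. ■

For $K=\delta^{-1/2}$ the cusp constraint is vacuous. So every matrix satisfying (1) admits a least-squares predictor with $\tau=O(1/\min|1-\lambda|)$, where the minimum is over the nonconsensus eigenvalues.

## V. NUMERICAL EXAMPLES

The table evaluates our formulas for $k=1$, $\lambda_{(2)}=0.99$, and $\lambda_{(N)}\ge0$. The standard iteration has $\tau\approx99.5$ in this case.

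| $M$ | Bound on $\alpha$ in [1] | Exact bound (11) | Bound of Theorem 2, $a=1/2$ | $\alpha^*$ | $\rho(\alpha^*)$ | $\tau$ |
|---|---|---|---|---|---|---|
| 3 | 0.0075 | 3/2 | 0.288 | 1.167 | 0.882 | 8.0 |
| 4 | 0.0100 | 1 | 0.177 | 0.772 | 0.917 | 11.6 |
| 5 | 0.0100 | 5/6 | 0.126 | 0.626 | 0.933 | 14.5 |

For $M=4$ and $k=1$ we have $H(w)=(w^3-w)/2$. Equation (16) then has the explicit solution $1/r_*=2\sin(\frac13\arcsin\lambda_{(2)})$, with $\alpha^*=r_*^{-3}$.

For a directed example, take a ring with $N\ge8$ and

$$(\mathbf W\mathbf x)_j=\tfrac14x_j+\tfrac12x_{j+1}+\tfrac14x_{j-2}.$$

Its eigenvalues are $\lambda=\frac14+\frac12e^{i\phi}+\frac14e^{-2i\phi}$, where $\phi$ runs over the multiples of $2\pi/N$. They satisfy

$$\operatorname{Re}(1-\lambda)\ge\sin^2(\phi/2),\qquad |\operatorname{Im}\lambda|=|\sin\phi|\sin^2(\phi/2)\le2|1-\lambda|^{3/2}.$$

Theorem 4 applies with $K=2$ and $\delta=\sin^2(\pi/N)$. It gives $\tau=O(N)$ with a predictor whose length does not depend on $N$.

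On the other hand, $\phi=2\pi/N$ gives $|1-\lambda|=O(N^{-2})$, and any $\phi\in[\pi/2,3\pi/4]$ gives $\operatorname{Im}\lambda\ge1/2$. By Proposition 3, every predictor with $M\le3$ has $\tau=\Omega(N^2)$, however it is tuned.

## VI. CONCLUDING REMARKS

For symmetric weight matrices, least-squares prediction of any length is stable on an explicit range of mixing parameters that does not shrink with the spectral gap. Under (17), its optimal tuning reduces to one scalar equation. Lengths beyond three are then slower, but on directed networks they can improve the order of the convergence time.

We have not determined the optimal $\alpha$ when (17) fails, nor the boundary case $s=s_a$ of Theorem 2. Theorem 4 is a statement about orders of growth. The constant $C$ supplied by its proof is very large, and it does not bound transients for nonnormal matrices.

## APPENDIX A
### IDENTITIES AND INEQUALITIES FOR THE PREDICTOR WEIGHTS

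We have $h_j=-\sum_\ell p_\ell\binom\ell j$ for $j\ge1$. Formula (8) follows from (3) and the sums

$$\sum_{\ell=0}^n\binom\ell j=\binom{n+1}{j+1},\qquad \sum_{\ell=0}^n(2\ell-n)\binom\ell j=\frac{j(n+2)}{j+2}\binom{n+1}{j+1}.$$

It gives $\sum\ell p_\ell=-k$ and $\sigma=h_1+2h_2$. The pair of sums $\sum(-1)^\ell$ and $\sum(-1)^\ell(n-2\ell)$ equals $(1,0)$ for even $n$ and $(0,n+1)$ for odd $n$. This gives $\eta$.

We use the following elementary fact repeatedly.

*Sign rule:* Let $q_0>\dots>q_n$ with $q_0>0>q_n$. Let $y_\ell\ge0$ satisfy $\sum q_\ell y_\ell\le0$. Then $\sum q_\ell y_\ell v_\ell\le0$ for every nonnegative nondecreasing sequence $v_\ell$.

Indeed, if $\ell_0$ is the first index with $q_{\ell_0}\le0$, then $q_\ell(v_\ell-v_{\ell_0})\le0$ for all $\ell$. The rule applies to $q_\ell=p_\ell$ and to $q_\ell=2n-3\ell$.

For $\omega\in[0,\pi]$ and $\ell\ge-1$, put

$$\psi_\ell\triangleq\ell-\frac{\sin\ell\omega}{\sin\omega},$$

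extended by continuity to the endpoints. Then $\psi_\ell\ge0$, $\psi_{-1}=\psi_0=\psi_1=0$, and $\psi_{\ell+1}-\psi_{\ell-1}=2-2\cos\ell\omega$. Summation gives

$$\psi_\ell+\psi_{\ell-1}=2\sum_{j=0}^{\ell-1}(1-\cos j\omega). \tag{21}$$

The next lemma is a discrete relative of the Cusa–Huygens inequality $3\sin x\le x(2+\cos x)$, $x\ge0$.

*Lemma 2:* For $n\ge1$ and $\omega\in[0,\pi]$, we have $T_n\triangleq\sum_{\ell=0}^n(3\ell-2n)\psi_\ell\ge0$.

*Proof:* Since $T_1=0$, take $n\ge2$. By continuity we may take $0<\omega<\pi$. We have $\sum(3\ell-2n)\ell=n(n+1)/2$, and two summations by parts give

$$2(1-\cos\omega)\sum_{\ell=0}^n(2n-3\ell)\sin\ell\omega=2n\sin\omega-(n+3)\sin n\omega+n\sin(n+1)\omega.$$

Expanding $\sin(n+1)\omega$ and substituting $\sin n\omega=(n-\psi_n)\sin\omega$ yields

$$2(1-\cos\omega)T_n=n(\cos n\omega-\cos\omega)+[\,n(1-\cos\omega)+3\,]\psi_n. \tag{22}$$

Four cases cover all $\omega$.

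1) *$n\omega\le\pi$.* Since $\sin x/x$ decreases on $(0,\pi]$, the sequence $\psi_\ell/\ell$ is nondecreasing for $1\le\ell\le n$. Apply the sign rule with $q_\ell=2n-3\ell$, $y_\ell=\ell$, $v_0=0$, and $v_\ell=\psi_\ell/\ell$.

2) *$n\omega>\pi$ and $\omega\le\pi/2$.* If $n\omega\le2\pi$, then $\psi_n\ge n$. Otherwise $1/\sin\omega\le\pi/(2\omega)<n/4$, so $\psi_n>3n/4$. In both cases (22) is at least $-2n+3\psi_n>0$.

3) *$\omega>\pi/2$ and $\psi_n\ge1$.* Since $\cos\omega<0$, (22) is at least $-n+(n+3)>0$.

4) *$\omega>\pi/2$ and $\psi_n<1$.* Put $\epsilon=\pi-\omega$. Then $(-1)^{n-1}\sin n\epsilon/\sin\epsilon>n-1\ge n/2$. Thus $\sin\epsilon<2/n$, which gives $n\epsilon<\pi$ and forces $n$ to be odd. Therefore $\cos n\omega-\cos\omega=\cos\epsilon-\cos n\epsilon\ge0$, and (22) is nonnegative. ■

*Lemma 3:* Put $\kappa=(2k+n)/(n+2)\ge1$. For $r\ge1$ and $\omega\in[0,\pi]$,

$$\sum_{\ell=0}^np_\ell r^\ell\psi_\ell\le0,\qquad E(r,\omega)\triangleq-\sum_{\ell=0}^np_\ell r^\ell\psi_{\ell-1}\ge\frac{\kappa-1}{n+1}\sum_{j=0}^{n-1}\psi_j\ge0. \tag{23}$$

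*Proof:* By Lemma 2,

$$\sum_\ell(2n-3\ell)\psi_\ell=-T_n\le0,\qquad \sum_\ell(2n-3\ell)\psi_{\ell-1}=-T_{n-1}-\sum_{j<n}\psi_j\le0.$$

The sign rule lets us insert $r^\ell$ in both sums on the left. Now use

$$p_\ell=\frac{2\kappa(2n-3\ell)}{n(n+1)}-\frac{\kappa-1}{n+1}.\qquad■$$

## APPENDIX B
### PROOFS OF THEOREM 1 AND PROPOSITION 1: THE STABLE RANGE

For $\alpha,c>0$ define

$$\Lambda(w)\triangleq\frac{1+H(w)/s}{w},\qquad\text{so that}\qquad F_\lambda(w)=cw\,(\Lambda(w)-\lambda).$$

Since $s\Lambda(w)=(s+1)/w-\sum p_\ell w^{\ell-1}$, we have

$$\operatorname{Im}\Lambda(re^{i\omega})=-\frac{\sin\omega}{rs}\Big[\frac1\alpha+\sum_{\ell\ge2}p_\ell r^\ell\frac{\sin(\ell-1)\omega}{\sin\omega}\Big]=-\frac{\sin\omega}{rs}\big[s-\Gamma(r)+E(r,\omega)\big]. \tag{24}$$

*Lemma 4:* Let $\alpha,c>0$ and $r\ge1$, and suppose that $\operatorname{Im}\Lambda(re^{i\omega})\le0$ on $[0,\pi]$. For real $\lambda$, the zeros of $F_\lambda$ in $|w|<r$ are exactly the following:

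- one simple zero in $(0,r)$ if $\lambda>\Lambda(r)$;
- one simple zero in $(-r,0)$ if $\lambda<\Lambda(-r)$.

For the weights (3), the hypothesis holds whenever $s\ge\Gamma(r)$.

*Proof:* The function $\Lambda$ is $1/(cw)$ plus a real polynomial. So $\operatorname{Im}\Lambda$ is harmonic in the upper half of the disk $|w|<r$, and its upper limit is at most zero at every boundary point, including $0$. By the maximum principle it is strictly negative inside. Hence $F_\lambda$ has no nonreal zero in the disk.

At a real point $x\ne0$ of the disk, write $\Lambda(w)-\Lambda(x)\sim A(w-x)^j$ with $A\neq0$ real. The sign of the imaginary part forces $j=1$ and $A<0$. Thus $\Lambda'<0$, and $\Lambda$ decreases from $+\infty$ to $\Lambda(r)$ on $(0,r)$, and from $\Lambda(-r)$ to $-\infty$ on $(-r,0)$. The final claim follows from (23) and (24). ■

*Proof of Theorem 1:* Assume (10). Then $s>\Gamma(1)$, $\Lambda(1)=1>\lambda_{(2)}$, and $\Lambda(-1)=-1+\eta/s<\lambda_{(N)}$. For $r>1$ close to $1$ we therefore have

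$$s>\Gamma(r),\qquad \Lambda(-r)<\lambda_{(N)}\le\lambda_{(2)}<\Lambda(r).$$

By Lemma 4, the nonconsensus polynomials have no zero in $|w|<r$, and $F_1$ has only its simple zero at $1$. Lemma 1 gives stability.

Conversely, a real polynomial that equals $1$ at the origin and has no zero in the closed unit disk is positive at $\pm1$. Under stability this applies to $F_1(w)/(1-w)$ and to $F_{\lambda_{(N)}}$. It gives

$$-F_1'(1)=\alpha(s-k)>0,\qquad F_{\lambda_{(N)}}(-1)=\alpha\,[s(1+\lambda_{(N)})-\eta]>0,$$

which is (10). In the three listed cases the maximum in (10) equals $k$, by (9). Substituting $p_0$ in (5) then gives (11).

For (b), the inequality at $-1$ follows in the same way from Lemma 1(a). We also use the following fact. If a real polynomial $F$ of degree at most $n$ has all its zeros $w_j$ in $|w|\ge r$, and $F(r)\ne0$, then

$$\frac{rF'(r)}{F(r)}=\sum_j\operatorname{Re}\frac1{1-w_j/r}\le\frac n2. \tag{25}$$

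The inequality is strict if all $|w_j|>r$. Take $r=1$, $\lambda=\lambda_{(2)}$, and $F=F_\lambda$. Then $F(1)=c(1-\lambda)>0$, so $s>0$, and (25) reads $(k/s-\lambda)/(1-\lambda)<n/2$. This is the remaining bound in (12). ■

*Proof of Proposition 1:* Since $\alpha S<1$, the first bracket in (24) is positive on $[0,\pi]$ for all $r$ close to $1$. The last hypothesis says that $\Lambda(-1)<\lambda_{(N)}$. Lemmas 4 and 1 now apply as above. ■

## APPENDIX C
### PROOF OF THEOREM 2: DIRECTED AND TIME-VARYING NETWORKS

*Step 1: A frequency inequality.* Let $s>0$ and $w=e^{i\omega}$. Define

$$R(w)\triangleq\frac{H(w)}{1-w}=\sum_\ell p_\ell\sum_{j<\ell}w^j,\qquad V_\ell\triangleq\frac{1-\cos\ell\omega}{1-\cos\omega}.$$

We have $F_a(w)/c=b+(1-w)(a+R/s)$ and $2\operatorname{Re}(1-w)=|1-w|^2$. Therefore

$$\left|\frac{F_a(w)}c\right|^2=b^2+|1-w|^2\Phi(\omega),\qquad \Phi(\omega)\triangleq\left|a+\frac Rs\right|^2+b\Big(a+\frac1s\sum_\ell p_\ell V_\ell\Big). \tag{26}$$

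By (21) and (23),

$$\operatorname{Re}R=-k-\tfrac12\sum p_\ell(\psi_\ell+\psi_{\ell-1})\ge-k.$$

The sequence $\ell^2-V_\ell$ vanishes at $\ell=0,1$ and has second difference $2-2\cos\ell\omega\ge0$. So $(\ell^2-V_\ell)/\ell$ is nonnegative and nondecreasing. The sign rule with $y_\ell=\ell$ gives $\sum p_\ell V_\ell\ge-\sigma$. Both bounds are equalities at $\omega=0$, so

$$\Phi(0)=\Big(a-\frac ks\Big)^2+b\Big(a-\frac\sigma s\Big)=\frac{as^2-(2ak+b\sigma)s+k^2}{s^2},$$

and $\Phi(\omega)\ge\Phi(0)$ whenever $s\ge k/a$.

Since $\sigma>k$, the quadratic in the numerator is negative at $s=k$ and at $s=k/a$. Its larger root is $s_a$. Thus $\Phi\ge\Phi(0)>0$ if $s>s_a$, and $\Phi(0)<0$ if $k\le s<s_a$.

*Step 2: Sufficiency.* Let $s>s_a$. Then $s>k>\eta/(1+a)$. By the proof of Theorem 1, neither $F_a$ nor $F_1/(1-w)$ vanishes in the closed unit disk.

Fix $T$. Let $\hat{\mathbf x}$ vanish for $t\le-n$, agree with $\mathbf x$ for $-n<t\le T$, and satisfy $F_a\hat{\mathbf x}=0$ for $t>T$. It decays geometrically. The sequence $\mathbf y=F_a\hat{\mathbf x}/c$ vanishes for $t>T$, and for $1\le t\le T$ it satisfies

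$$\mathbf y(t)=(\mathbf W(t)-a\mathbf I)\mathbf x(t-1),\qquad \|\mathbf y(t)\|\le b\|\mathbf x(t-1)\|.$$

Parseval's identity and (26) give

$$\sum_t\|\mathbf y(t)\|^2\ge b^2\sum_t\|\hat{\mathbf x}(t)\|^2+\Phi(0)\sum_t\|\hat{\mathbf x}(t)-\hat{\mathbf x}(t-1)\|^2.$$

Combining the last two displays,

$$\Phi(0)\sum_{t=1}^T\|\mathbf x(t)-\mathbf x(t-1)\|^2\le\sum_{t\le0}\|\mathbf y(t)\|^2.$$

The right-hand side does not depend on $T$, so the increments of $\mathbf x$ tend to zero. Since $1-w$ divides $F_1$, we also get

$$c(\mathbf W(t)-\mathbf I)\mathbf x(t-1)=(F_1\mathbf x)(t)\to0.$$

It follows that $(\mathbf I-\mathbf W(j))\mathbf x(t)\to0$ as $t\to\infty$, uniformly for $t<j\le t+B$. By (13), $(\mathbf I-\mathbf J)\mathbf x(t)\to0$. The mean of $\mathbf x(t)$ obeys the scalar recursion $F_1\xi=0$ and therefore converges.

*Step 3: An unstable eigenvalue.* Let $s<s_a$. We find $\lambda=a+b\zeta$ with $|\zeta|<1$ such that $F_\lambda$ vanishes in $|w|<1$.

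If $s\ge k$, then $\Phi(\omega)<0$ for small $\omega>0$. By (26) and continuity, $|F_a(w_0)|<cb|w_0|$ for some $0<|w_0|<1$. Taking $\zeta=F_a(w_0)/(cbw_0)$ gives $F_\lambda(w_0)=0$.

If $s<k$, then $F_1'(1)>0$, so $F_1(w_1)<0$ for some $w_1\in(0,1)$. The same holds for $F_\lambda$ with real $\lambda<1$ close to $1$, so $F_\lambda$ vanishes in $(0,w_1)$.

In either case, the solution $\xi(t)$ in (7) does not tend to zero.

*Step 4: Realization.* Choose $N\ge3$ and $\epsilon\in(0,1)$ with $|\zeta|<(1-\epsilon)\cos(\pi/N)$. Let $f_j=e^{2\pi ij/N}$, with indices modulo $N$. We use matrices

$$a\mathbf I+b\,[\epsilon\mathbf J+(1-\epsilon)\mathbf D],\qquad \mathbf D\ \text{doubly stochastic}.$$

Their diagonal entries are at least $a$, and their distance from $\mathbf J$ is at most $1-b\epsilon$.

The cyclic shift by $m$ multiplies $\mathbf f$ by $f_m$. The polygon with vertices $f_m$ contains the disk of radius $\cos(\pi/N)$. So some convex combination $\mathbf D$ of shifts gives $\mathbf W\mathbf f=\lambda\mathbf f$. Then $\mathbf x(t)=\operatorname{Re}(\xi(t)\mathbf f)$ solves (2) with a standard initialization. It has mean zero and squared norm $N|\xi(t)|^2/2$, so it does not reach consensus.

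The reflection $j\mapsto m-j$ has a symmetric permutation matrix. It maps $\operatorname{Re}(\xi\mathbf f)$ to $\operatorname{Re}(\bar\xi\bar f_m\mathbf f)$. The points $\bar\xi\bar f_m$ are the vertices of a regular polygon of radius $|\xi|$, which contains $\zeta\xi/(1-\epsilon)$. So at each time some convex combination $\mathbf D(t)$ of reflections gives $\mathbf W(t)\mathbf x(t-1)=\operatorname{Re}(\lambda\xi(t-1)\mathbf f)$. This reproduces the same trajectory with symmetric matrices. ■

## APPENDIX D
### PROOF OF THEOREM 3: THE OPTIMAL MIXING PARAMETER

*Step 1: Two inequalities.* We show that, for $r>1$,

$$\frac{rH'(r)}{H(r)}>\frac n2,\qquad \beta(r)\le\frac23. \tag{27}$$

Put $h_{n+1}=0$. By (8), for $1\le j\le n$,

$$(j+1)h_{j+1}\ge(n-j)\frac{j+1}{j+3}h_j\ge\frac{n-j}2h_j.$$

Hence the coefficient of $u^j$ in $(1+u)H'(1+u)-\frac n2H(1+u)$ is at least $jh_j/2$. The constant term is $k$. This proves the first inequality.

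For the second, write

$$2rH'(r)-3[H(r)-H(-r)]=4p_1r-\sum_{\ell\text{ even}}2\ell p_\ell r^\ell-\sum_{\ell\ge3\text{ odd}}2(\ell-3)p_\ell r^\ell.$$

Here $p_1>0$. At $\omega=\pi$, $\psi_\ell$ equals $2\ell$ for even $\ell$ and zero for odd $\ell$. So the even sum is nonpositive by (23). The odd sum equals $\sum p_\ell r^\ell\psi_{\ell-1}v_\ell$, where $v_\ell=0$ for $\ell\le3$ and $v_\ell=(\ell-3)/(\ell-1)$ afterwards. It is nonpositive by (23) and the sign rule. This proves (27). For $n=2$ we have the stronger bound $\beta(r)=-2p_1/H'(r)<0$.

These bounds on $\beta$ give the two sufficient conditions for (17).

*Step 2: The rate at $\alpha^*$.* For any $r>1$, the choice $s=\Gamma(r)$ corresponds to a positive $\alpha$, because $k+1-p_0>0$. It gives

$$\Lambda(r)=\frac{H'(r)}{\Gamma(r)}=\frac1{\nu(r)},\qquad \Lambda'(r)=0,\qquad \Lambda(-r)=-\frac{1-\beta(r)}{\nu(r)}. \tag{28}$$

Take $r=r_*$ and $\lambda=\lambda_{(2)}$. Then $\Lambda(r)=\lambda$, so $F_\lambda(r)=F_\lambda'(r)=0$.

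If (17) holds, all nonconsensus eigenvalues lie in $[\Lambda(-r),\Lambda(r)]$. Lemmas 4 and 1 then give stability and $\rho(\alpha^*)=1/r$. If (17) fails, $F_{\lambda_{(N)}}$ vanishes in $(-r,0)$, and $\rho(\alpha^*)>1/r$.

*Step 3: Every other parameter is slower than $1/r$.* Let $F$ and $F^*$ denote $F_\lambda$ for the parameters $\alpha$ and $\alpha^*$. The dependence on $\alpha$ is affine, so

$$F(w)=\frac\alpha{\alpha^*}F^*(w)+\Big(1-\frac\alpha{\alpha^*}\Big)(1-\lambda w).$$

Also $\lambda r>1$, because $\nu(r)<r$.

If $\alpha<\alpha^*$, then $F(r)<0$, so $F$ vanishes in $(0,r)$. If $\alpha>\alpha^*$, then $F(r)>0$ and, by (27),

$$\frac{rF'(r)}{F(r)}=\frac r{r-1/\lambda}=\frac{rH'(r)}{H(r)}>\frac n2.$$

By (25), $F$ again has a zero in $|w|<r$. Lemma 1(b) gives $\rho(\alpha)>1/r$, also when $c=0$. ■

## APPENDIX E
### PROOF OF THEOREM 4: ACCELERATION ON DIRECTED NETWORKS

*Part (a).* Take $C\ge500$ and write $r=1+u$. Below, $c_1,c_2,c_3$ are positive absolute constants that do not depend on $C$.

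For $k=n+3$ we have $\kappa=3$ and $p_\ell=(10-18\ell/n)/(n+1)$. Thus $|p_\ell|\le10/(n+1)$. Since $r^{n+1}\le2$,

$$n\le k\le s\le rH'(r)\le10n,\qquad |H''(w)|\le20n^2\quad(|w|\le r).$$

Let $G(w)=w(1-\Lambda(w))=w-1-H(w)/s$. Then $G(1)=0$ and $|G''|\le20n$ on the disk. Since $\Gamma'(x)=xH''(x)$,

$$0\le G'(1)=\frac{\Gamma(r)-\Gamma(1)}s\le40nu.$$

For $w=re^{i\omega}$ with $0\le\omega\le\pi$, we have $u\le|w-1|\le u+\omega$. Taylor's formula gives

$$|1-\Lambda(w)|\le40nu|w-1|+10n|w-1|^2\le50n(u+\omega)^2. \tag{29}$$

We claim that $\Lambda(w)\notin\mathcal S$ on the circle $|w|=r$. By conjugation, it suffices to treat three ranges of $\omega\in[0,\pi]$.

1) *$\omega\le u$.* By (29), $|1-\Lambda|\le200nu^2\le200\delta/441<\delta$.

2) *$u<\omega<250/n$.* Let $j_0=\lfloor n/250\rfloor\ge n/500$. For $j\le j_0$ we have $j\omega\le1$, so $1-\cos j\omega\ge j^2\omega^2/3$. By (21),

$$\psi_\ell+\psi_{\ell-1}\ge\tfrac29j_0^3\omega^2\qquad(\ell>j_0).$$

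Summing over $j_0<\ell<n$ and using (23) gives $E(r,\omega)\ge c_1n^3\omega^2$. We have $\omega<1/2$, $rs\le20n$, and $s=\Gamma(r)$, so (24) gives $|\operatorname{Im}\Lambda|\ge c_2n^2\omega^3$. By (29), $|1-\Lambda|\le200n\omega^2$. Hence

$$|\operatorname{Im}\Lambda|\ge c_3\sqrt n\,|1-\Lambda|^{3/2}>K|1-\Lambda|^{3/2},$$

provided that $C>c_3^{-2}$. This fixes $C$.

3) *$\omega\ge250/n$.* We have

$$(1-w)P(w)=p_0+\sum_{\ell=1}^n(p_\ell-p_{\ell-1})w^\ell-p_nw^{n+1},$$

which has modulus at most $72/(n+1)$. Since $|1-w|\ge2\omega/\pi$, we get $|P(w)|\le36\pi/(n\omega)<1/2$. Thus $\operatorname{Re}H(w)>1/2$, and

$$|\Lambda(w)|\ge\frac{1+1/(20n)}{1+1/(21n)}>1.$$

This proves the claim. So $F_\lambda$ has no zero on $|w|=r$ for $\lambda\in\mathcal S$, and by Rouché's theorem its number of zeros in $|w|<r$ is locally constant on $\mathcal S$.

The set $\mathcal S$ is connected. Indeed, rotating a point about $1$ toward the segment $[-1,1-\delta]$ preserves $|1-\lambda|$ and decreases both $|\lambda|$ and $|\operatorname{Im}\lambda|$.

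By (27) and (28), $\Lambda(-r)<0<\Lambda(r)$. Lemma 4 shows that the number of zeros is $0$ at $\lambda=0\in\mathcal S$, and hence throughout $\mathcal S$. It also shows that $F_1$ has only its simple zero at $1$. Lemma 1 gives stability and $\rho\le1/r$. Finally,

$$\tau\le2/u=42\max\{\sqrt{n/\delta},\,n\}=O(K/\sqrt\delta),$$

because $K^2\le K/\sqrt\delta$.

*Part (b).* Put $\varrho=1-K^{-2}$. The set

$$\mathcal D\triangleq\{|\lambda|\le\varrho\}\cup[\varrho,1-\delta]$$

is contained in $\mathcal S$. For each $\lambda\in\mathcal D$, the real $3\times3$ circulant with eigenvalues $1,\lambda,\bar\lambda$ belongs to $\mathcal C(\delta,K)$.

The map $Z(\lambda)=\frac12(\lambda/\varrho+\varrho/\lambda)$ takes the complement of $\mathcal D$ conformally onto the complement of $[-1,A]$, where $A=Z(1-\delta)\ge1$. Moreover,

$$Z(1)-A\le\delta Z'(1)\le\tfrac43\delta K^{-2}.$$

Let $\chi$ map the complement of $\mathcal D$ conformally onto the exterior of the unit disk, fixing infinity. Using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we get

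$$\log|\chi(1)|=\operatorname{arccosh}\Big(1+\frac{2(Z(1)-A)}{A+1}\Big)\le\sqrt{2(Z(1)-A)}\le\frac{2\sqrt\delta}K.$$

The coefficient $\xi(t)$ in (7) is a polynomial $\pi_t(\lambda)$ of degree at most $t$, with $\pi_t(1)=1$. The maximum principle applied to $\pi_t/\chi^t$ gives the Bernstein–Walsh bound

$$\max_{\mathcal D}|\pi_t|\ge e^{-2t\sqrt\delta/K}. \tag{30}$$

Suppose that the supremum of $\rho$ over the class were smaller than some $\rho_1<e^{-2\sqrt\delta/K}$. By Lemma 1(b), the right-hand side of (7) would be analytic in $w$ and uniformly bounded for $\lambda\in\mathcal D$ and $|w|\le1/\rho_1$. Cauchy's estimate would give $\max_{\mathcal D}|\pi_t|=O(\rho_1^t)$, contradicting (30). ■
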